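# Training Times of Diffusion Denoisers under the Manifold Hypothesis: Slow Collapse, Fast Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

At noise variance $h$, the score of data on a manifold has a part of order $1/h$ that encodes the projection onto the manifold, and a bounded part that encodes the density. This suggests that training finds the projection quickly and the density slowly. We prove that for gradient training the costs are reversed. For any smooth conservative network, turning an autoencoder into the projection takes time $\Omega(1/h)$. A network that already has the projection fits the density on a time scale independent of $h$. For a wide two-layer network with trained outer weights, we determine the trajectory on an arbitrary smooth closed manifold. From a generic initialization, the projection is learned by time $t$ if and only if $ht\to\infty$. The network's Langevin equilibrium near the manifold approaches the noisy data law in total variation under exactly the same condition, although the $L^2$ score error vanishes only when $h^2t\to\infty$. We also identify the generated law on the critical scale $t\asymp1/h$. Finally, collapsing at large noise and then refining at small noise reduces the training time from $1/h$ to $h^{-o(1)}$.

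## 1 Introduction

Diffusion models adapt statistically to data on low-dimensional manifolds [5, 6, 7]. These guarantees concern minimizers of a denoising loss. They do not say in which order, or at what cost, gradient training acquires the manifold and the density on it.

The usual intuition comes from the small-noise score. Near the manifold it equals $-(x-\Pi(x))/h+O(1)$, where $\Pi$ is the nearest-point projection, and the density appears only in the bounded term. Li et al. [2] deduce that score error $o(1/h)$ suffices to recover the support, whereas errors of order one can produce an arbitrary density.

Huang et al. [1] turn this separation into a *collapse-and-refine* procedure. A conservative two-layer network learns $\Pi$ at very small noise, and a model with frozen features then learns the density. They prove that the first stage converges as training time tends to infinity. They obtain no bound on that time, and the order of the stages is imposed by their algorithm. This leaves the following question:

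*How long does gradient training need to collapse, how long does it need to refine, and what does the network generate in between?*

The size of a term in the score turns out not to determine how fast it is learned. Training inputs lie within $O(\sqrt h)$ of the manifold. The projection is a statement about the *Jacobian* of the denoiser there, which enters the loss with weight $h$. The density is a small correction to the *values* of the denoiser, which enter with weight one. We prove three consequences.

- **Reversed Costs for Every Smooth Architecture.** Collapse from an autoencoder takes time $\Omega(1/h)$ (Theorem 4.1). Refinement after collapse runs on an $h$-independent time scale and moves the parameters by $O(h)$ (Theorem 4.2).
- **Sharp Thresholds and the Generated Law.** For a wide two-layer network, collapse and correct sampling share the threshold $1/h$, while $L^2$ score accuracy has threshold $1/h^2$ (Theorem 4.3). On the critical scale, the error in the generated density is an explicit function of the remaining error in the projection (Theorem 4.4).
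- **A Provable Gain from Two Stages.** Collapsing at a larger noise level first reaches any fixed accuracy in time $h^{-o(1)}$ (Theorem 4.5).

For the wide network, a generic initialization and a fixed small accuracy, the results are as follows.

| Task at noise variance $h$ | Training time |
|---|---|
| Learn the projection | $\Theta(1/h)$ |
| Learn a new density, given the projection | $O(1)$ |
| Sample correctly, training at level $h$ only | $\Theta(1/h)$ |
| Learn the score in $L^2$ | $\Theta(1/h^2)$ |
| Sample correctly, collapsing at large noise first | $h^{-o(1)}$ |

## 2 Related Work

**Geometry versus Density.** The separations in [2, 3, 4] show that recovering the support tolerates coarse scores. They take the score accuracy as a hypothesis, so they are compatible with our results on the time needed to reach it. Langevin sampling can fail even when the $L^2$ score error is small [12]. We show that the errors left by gradient training are harmless even while their $L^2$ norm diverges.

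**Training Dynamics of Generative Models.** The closest result is due to Wang and Pehlevan [8]. For a linear denoiser, a covariance mode of variance $\lambda$ converges at rate $\lambda+h$. This already gives time $1/h$ for directions orthogonal to a data subspace. A linear denoiser sees only two moments, however, so it has no curved manifold or nonparametric density to learn. Kernel-regime training is analyzed through $L^2$ bounds in [10] and in proportional high-dimensional limits in [9, 11]. Schedules from high to low noise were proposed on empirical grounds in [20, 21].

**Slow Dynamics and Regularity.** The expansion of the denoising loss into reconstruction and Jacobian terms is classical [13, 14], as is the linearization behind lazy training [18]. Slow motion along a set of minimizers is studied in [15, 16, 17], in finite dimensions and with a spectral gap transverse to that set. Our problem has no such gap, and the density lies in an $O(h)$ correction to the slow motion. We handle both difficulties by applying Nirenberg's idea of tangential differentiation [19] to the resolvent of the training operator, uniformly in $h$.

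## 3 A Framework for Timing Score Learning

### 3.1 Preliminaries

**Data distribution.** Let $\mathcal M\subset\mathbb R^d$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le k<d$. Let $Z$ have a smooth positive density $p$ on $\mathcal M$. We write $d_{\mathcal M}$ for the distance to $\mathcal M$, $\mathcal T_\rho=\{d_{\mathcal M}<\rho\}$ for the tube, and $\mathsf N(z)$ for the projector onto the normal space at $z$. The map $\Pi$ is a measurable nearest-point projection.

**Notation.** We use $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $\|\cdot\|_p$ for the norm of $L^2(\mathcal M,p)$. The operators $\nabla,\Delta$ are ambient, and $\nabla_{\mathcal M}$ is intrinsic. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $d$, $\mathcal M$, the densities and the network. They never depend on noise levels or training times. All noise levels lie below a small constant.

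**Score matching objective.** Let $X=Z+\sqrt h\,\xi$ with independent $\xi\sim N(0,I_d)$, and let $p_h$ be its density. A conservative model is an energy $E:\mathbb R^d\to\mathbb R$, with denoiser $P_E=\mathrm{id}-\nabla E$ and score $-\nabla E/h$. By [22],

$$
L_h(E):=\tfrac12\mathbb E|P_E(X)-Z|^2=\tfrac{h^2}{2}\,\mathrm{Sc}(E)^2+\text{const},\qquad \mathrm{Sc}(E):=\|\nabla E/h+\nabla\log p_h\|_{L^2(p_h)} .
$$

Training is gradient flow on $L_h$, and $t$ always denotes training time. This is the normalization of [1]. The curvature of $L_h$ is of order one, so $t$ corresponds to a number of gradient steps. Rescaling the loss by a power of $h$ would rescale the stable step size inversely.

**Collapse and generation.** The relative alignment error is

$$
\mathrm{Al}(E):=h^{-1/2}\|P_E-\Pi\|_{L^2(p_h)} .
$$

The identity map has $\mathrm{Al}\to\sqrt{d-k}$, and *collapse* means $\mathrm{Al}\to0$. The model defines two probability densities,

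$$
q_E\propto e^{-E/h}\ \text{ on }\mathcal M,\qquad \pi_E\propto e^{-E/h}\ \text{ on }\mathcal T_\rho .
$$

Here $\rho>0$ is sufficiently small and independent of $h$. The law $\pi_E$ is the equilibrium of Langevin dynamics driven by the learned score and reflected at $\partial\mathcal T_\rho$. We restrict to a tube because low-noise training carries almost no information about distant points.

### 3.2 Manifold Hypothesis and the Graded Loss

Write $a_h(U,V)=\mathbb E[\nabla U(X)\cdot\nabla V(X)]$ and $a_h(U)=a_h(U,U)$. On $\mathcal M$, define the Jacobian error $J_E:=\nabla^2E-\mathsf N=\nabla\Pi-\nabla P_E$.

**Proposition 3.1.** *If the derivatives of $U$ of orders $1$ to $4$ are bounded by $K(1+|x|)^K$, then*

$$
a_h(U)^{1/2}=\Big(\|\nabla U+\tfrac h2\nabla\Delta U\|_p^2+h\|\nabla^2U\|_p^2+\tfrac{h^2}{2}\|\nabla^3U\|_p^2\Big)^{1/2}+O(h^{3/2}). \tag{1}
$$

*For an energy $E$ with such bounds,*

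$$
\mathrm{Al}(E)=\big(h^{-1}\|\nabla E\|_p^2+\|J_E\|_p^2\big)^{1/2}+O(\sqrt h)=\sqrt h\,\mathrm{Sc}(E)+O(\sqrt h). \tag{2}
$$

**Implications of the grading.** When $U$ is the error in the energy, (1) suggests three time scales, $1$, $1/h$ and $1/h^2$, for its first three derivatives on $\mathcal M$. Score accuracy needs all three. The next lemma shows that sampling needs only the first two.

**Lemma 3.2.** *Let $|\nabla^2E|+|\nabla^3E|\le K$ on a fixed tube. Suppose that on $\mathcal M$ we have $|\nabla E|\le\varepsilon\sqrt h$, and the normal block of $\nabla^2E$ is within $\varepsilon$ of a symmetric field $B\succeq bI$, where $b>0$. Let $\rho$ be small in terms of $K$ and $b$.*

*Then $\pi_E$ is within $O(\varepsilon+\sqrt h)$ in total variation of the law of $Z'+\sqrt h\,y$. Here $Z'$ has density proportional to $q_E(\det B)^{-1/2}$, and $y\sim N(0,B(Z')^{-1})$ in the normal space at $Z'$. In particular, if $B=I$,*

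$$
\mathrm{TV}(\pi_E,p_h)\le \mathrm{TV}(q_E,p)+O(\varepsilon+\sqrt h). \tag{3}
$$

### 3.3 Networks and Training Procedures

**Smooth networks.** Let $\theta$ range over a Hilbert space. We call $E_\theta$ *smooth near $\theta_0$* if, for $|\theta-\theta_0|\le1$, its mixed derivatives of order at most $5$ in $x$ and $2$ in $\theta$ are continuous and bounded by $K(1+|x|)^K$. The constant $K$ is independent of $h$. This covers finite networks of any depth, with all layers trained, whose activations have polynomially bounded derivatives. It includes the finite-width erf network of [1].

**The wide two-layer network.** Fix an integer $m\ge d+5$. Let $\sigma_\omega(x)=c_m\cos(w\cdot x+b)$, where $\omega=(w,b)$, the density of $w$ is proportional to $(1+|w|^2)^{-m}$, and $b$ is independent and uniform on $[0,2\pi]$. Set

$$
E=E^{\rm in}+f,\qquad f=\mathbb E_\omega[\alpha(\omega)\sigma_\omega],
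$$

and train $\alpha\in L^2$ from zero. For the appropriate constant $c_m$, the function $f$ follows the gradient flow of $L_h$ in the Sobolev space $\mathcal H=H^m(\mathbb R^d)$, with $\langle f,g\rangle=\int f(1-\Delta)^mg$.

The initial energy $E^{\rm in}$ is any fixed smooth function with polynomially bounded derivatives. The choice $E^{\rm in}=0$ is a skip connection with zero output layer. The choice $E^{\rm in}=|x|^2/2$ gives the conservative form of [1] with a sine activation.

We study training at a single noise level, and also the following procedure.

> **Algorithm 1: Collapse at Large Noise, Refine at Small Noise**
>
> **Require:** noise levels $h_1\ge h$; smooth positive densities $\tilde p,p$ on $\mathcal M$, possibly equal.
>
> 1. Train for time $t_1$ at noise $h_1$ on data from $\tilde p$.
> 2. Continue training the same weights for time $t_2$ at noise $h$ on data from $p$.
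> 3. Return the energy $E$.

## 4 Theoretical Analysis

The first two theorems hold for every smooth network. The others describe the wide network from initialization onward. All proofs are in Appendix A.

### 4.1 Stage 1: Dimensional Collapse Is Slow

**Theorem 4.1 (Slow collapse).** *Let $E_\theta$ be smooth near $\theta_0$, and suppose that it reconstructs clean data, in the sense that $\|\nabla E_{\theta_0}\|_p\le Kh$. Then gradient flow satisfies*

$$
\mathrm{Al}(E_{\theta_t})\ge(1-C\sqrt{ht})\,\mathrm{Al}(E_{\theta_0})-C\sqrt h .
$$

*The same holds for gradient descent with steps $\eta_i$ and $t=\sum_i\eta_i$, provided each step decreases the loss by at least $\frac12\eta_i|\nabla_\theta L_h|^2$.*

Thus any order-one misalignment left in an autoencoder takes time $\Omega(1/h)$ to halve. For a skip connection with zero output layer, this applies from initialization.

### 4.2 Stage 2: Density Refinement Is Fast

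Near $\mathcal M$, let $U_\theta=E_\theta+h\log p_h$ be the energy error. On $\mathcal M$, define the residual and the tangent features by

$$
e_\theta=\nabla\big(U_\theta/h+\tfrac12\Delta U_\theta\big),\qquad \Phi_\theta v=\nabla(\partial_\theta E_\theta\cdot v).
$$

We regard $\Phi_\theta$ as an operator into $L^2(p;\mathbb R^d)$. The tangential part of $e_\theta$ is the intrinsic score error, up to the Jacobian error:

$$
(I-\mathsf N)e_\theta=\nabla_{\mathcal M}\log(p/q_{E_\theta})+O\big(h+\|J_{E_\theta}\|_{C^1(\mathcal M)}\big). \tag{4}
$$

**Theorem 4.2 (Fast refinement).** *Let $E_\theta$ be smooth near $\theta_0$. There is $c>0$ such that gradient flow has the following properties.*

*(a) Suppose $|\nabla E_{\theta_0}|\le Kh$ on $\mathcal M$ and $\|J_{E_{\theta_0}}\|_{C^1(\mathcal M)}\le\varepsilon$. If $t\ge1$ and $t(\varepsilon+ht)\le c$, then $|\theta_t-\theta_0|\lesssim h\sqrt t$ and*

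$$
\|\nabla_{\mathcal M}\log(q_{E_{\theta_t}}/p)\|_p\le\inf_v\Big(\|e_{\theta_0}+\Phi_{\theta_0}v\|_p^2+\frac{|v|^2}{t}\Big)^{1/2}+Ct(\varepsilon+ht).
$$

*(b) Suppose only that $\mathrm{Al}(E_{\theta_0})\le\varepsilon\le c$. Then*

$$
h\int_0^{1/h}|\Phi_{\theta_t}^*e_{\theta_t}|^2\,dt\lesssim\varepsilon^2+h .
$$

The exact denoiser of any other smooth positive density on $\mathcal M$ satisfies the hypotheses of (a), with $\varepsilon=O(h)$. For a second example, fix a network with $\nabla E_{\theta_0}=0$ and $J_{E_{\theta_0}}=0$ on $\mathcal M$, whose tangent features are dense among gradients in $L^2(p)$. The bound in (a) then has a limit as $h\to0$, and this limit vanishes as $t\to\infty$.

The parameters barely move during refinement. Frozen features, which are a design choice in the second stage of [1], therefore arise from the dynamics itself. Part (b) says that in a collapsed network the residual is, on time average, already small against every tangent feature.

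### 4.3 End-to-End Sampling Guarantee

Let $E_t$ be the wide network trained at noise $h$. From now on, training times at level $h$ are at most $\exp(h^{-1/2})$, which includes every polynomial scale.

Let $\mathcal N_j\subset\mathcal H$ consist of the functions whose derivatives of orders $1,\dots,j$ vanish on $\mathcal M$. Let $Q_j$ be the orthogonal projection onto $\mathcal N_j$. Take $F_0\in C_c^\infty$ equal to $E^{\rm in}-d_{\mathcal M}^2/2$ near $\mathcal M$. The lower bounds use the nondegeneracy conditions

$$
(\mathrm G_j):\qquad Q_jF_0\notin\mathcal N_{j+1},\qquad j=1,2 .
$$

They say that fitting the first $j$ derivatives does not fit the next one by accident. They do not depend on the choice of $F_0$ away from $\mathcal M$. Condition $(\mathrm G_1)$ always holds for $E^{\rm in}=0$. Both conditions are generic: for $\psi\in C_c^\infty\cap(\mathcal N_j\setminus\mathcal N_{j+1})$, at most one point of the line $E^{\rm in}+\mathbb R\psi$ violates $(\mathrm G_j)$.

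**Theorem 4.3 (Sharp training times).**

*(a) For every initialization,*

$$
\mathrm{Al}(E_t)+\mathrm{TV}(\pi_{E_t},p_h)+\sup_{\mathcal M}\Big|\log\frac{q_{E_t}}p\Big|\lesssim\frac1{\sqrt{ht}}+\sqrt h,\qquad \mathrm{Sc}(E_t)\lesssim\frac1{\sqrt{h^2t}} .
$$

*(b) Let $h\to0$ and $t=t(h)$. Under $(\mathrm G_1)$,*

$$
\mathrm{Al}(E_t)\to0\iff\mathrm{TV}(\pi_{E_t},p_h)\to0\iff ht\to\infty .
$$

*Under $(\mathrm G_2)$, $\mathrm{Sc}(E_t)\to0$ if and only if $h^2t\to\infty$.*

*(c) Under $(\mathrm G_1)$, there is $c>0$ such that $\mathrm{Sc}(E_t)\ge h^{-1/4}$ for all $t\le ch^{-1}\log(1/h)$.*

No refinement phase follows collapse. Once this single network has learned the projection, it has learned the density too. An analysis through the $L^2$ score error would overestimate the required time by a factor $1/h$.

The density bound is the main difficulty. At $t\asymp1/h$, the excess loss controls the energy on $\mathcal M$ only to $O(\sqrt h)$, while the density requires accuracy $o(h)$. We recover the missing factor from the smallness of the training *gradient*, together with regularity along $\mathcal M$ that is uniform in $h$ and $t$.

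**The critical scale.** Let $\bar U_\tau$ be the gradient flow of $\frac12\|\nabla^2U\|_p^2$ in $\mathcal N_1$, started at $Q_1F_0$. This is contractive-autoencoder training under an exact reconstruction constraint. Put $J_\tau=\nabla^2\bar U_\tau|_{\mathcal M}$, which acts only on normal vectors. For $\varphi\in C^\infty(\mathcal M)$, let $\varphi^\sharp$ be the element of least norm in $\mathcal H$ with $\nabla\varphi^\sharp=\nabla_{\mathcal M}\varphi$ on $\mathcal M$.

**Theorem 4.4 (Generated law during collapse).** *Let $h\to0$ and $ht\to\tau\in(0,\infty)$. Then $J_{E_t}\to J_\tau$ uniformly. The equation*

$$
\mathbb E[\nabla_{\mathcal M}w_\tau\cdot\nabla_{\mathcal M}\varphi](Z)=-\mathbb E[J_\tau:\nabla^2\varphi^\sharp](Z)\qquad\text{for all }\varphi\in C^\infty(\mathcal M) \tag{5}
$$

*has a smooth solution, unique up to a constant. Suppose $I+J_\tau\succ0$, as holds for all large $\tau$. Then, for sufficiently small fixed $\rho$, the law $\Pi_\#\pi_{E_t}$ converges in total variation to the density proportional to*

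$$
p\,\exp\!\big(-w_\tau+\tfrac12\operatorname{tr}J_\tau\big)\det(I+J_\tau)^{-1/2}.
$$

On this scale the density error has no dynamics of its own. It is determined by the current Jacobian error and vanishes with it.

**Two-stage training.** Since collapse at level $h_1$ costs $1/h_1$, it is cheapest at large noise. The next theorem shows that the result transfers to every smaller noise level and to every smooth positive density on $\mathcal M$.

**Theorem 4.5 (Acceleration and transfer).** *Run Algorithm 1 on the wide network, with $t_1\ge1/h_1$ and $t_2\ge1$. For every integer $\ell\ge1$,*

$$
\mathrm{TV}(\pi_E,p_h)\le C_\ell\Big(\frac1{\sqrt{h_1t_1}}+h_1+\sqrt h+\frac1{\sqrt{t_2}}+\frac{h_1}{h}\,t_2^{-\ell}\Big).
$$

With $h_1=h$, a collapsed network learns a new density in time independent of $h$. With $h_1=\delta$, $t_1=\delta^{-3}$ and $t_2=\delta^{-2}+h^{-1/\ell}$, the error is $O(\delta+\sqrt h)$ after total time $O(\delta^{-3}+h^{-1/\ell})$. Single-level training needs $\Omega(1/h)$ by Theorem 4.3.

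The procedure of [1] freezes the first-stage map and takes $h_1=h^{3/2}$. In the present model, collapse at that level costs $h^{-3/2}$. Keeping the weights trainable allows the opposite order of noise levels.

**Finite networks and samples.** Draw $N$ neurons and, independently, $n$ pairs $(Z_i,\xi_i)$ for each stage. Let $\hat L_h$ be the empirical loss. Train $\hat E=E^{\rm in}+N^{-1}\sum_j\alpha_j\sigma_{\omega_j}$ from zero by $\dot\alpha_j=-N\,\partial_{\alpha_j}\hat L_h$.

**Proposition 4.6.** *For single-level training or Algorithm 1, at total time $t\ge1$,*

$$
\mathbb E\,\mathrm{TV}(\pi_{\hat E_t},\pi_{E_t})\lesssim h^{-1}\big(t^2N^{-1/2}+t\,n^{-1/2}\big).
$$

On polynomial time scales, all the sampling statements therefore hold with width and sample size polynomial in $1/h$.

## 5 Conclusion

Under gradient training at small noise, the projection is the slow part of the score and the density is the fast part. For the wide network, correct sampling begins exactly when collapse is complete, long before the score is accurate in $L^2$. Two stages give a provable gain when the first uses the larger noise level.

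The results have limits. Constants may depend on the ambient dimension, and the sample sizes in Proposition 4.6 are not optimized. The sampling results concern the Langevin equilibrium of one noise level near $\mathcal M$, rather than a reverse process across levels. Theorems 4.1 and 4.2 allow all layers to train, but the global trajectory is proved only for trained outer weights. Adaptive optimizers are not covered.

## A Proofs of Main Results

Fix $\rho_0$ with $4\rho_0$ below the reach of $\mathcal M$, and take $\rho\le\rho_0$. For $j=1,2,3$, let $\chi_j$ be a smooth function of $d_{\mathcal M}$ that equals one on $\mathcal T_{j\rho_0}$ and has compact support in $\mathcal T_{(j+1)\rho_0}$. In the tube we write $x=z+\nu$ with $z=\Pi(x)$. If $\mathrm{II}_\nu$ is the shape operator, then $D\Pi(x)=(I-\mathrm{II}_\nu)^{-1}(I-\mathsf N(z))$.

We use two standard expansions. First, on $\mathcal T_{4\rho_0}$,

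$$
p_h=(2\pi h)^{-(d-k)/2}e^{-d_{\mathcal M}^2/(2h)-u_h},\qquad u_h=u_0+hu_1+O(h^2)\text{ in every }C^r,\qquad u_0|_{\mathcal M}=-\log p. \tag{6}
$$

This is Laplace's method, whose $C^1$ version appears in [1, Appendix A.1]. The function $y\mapsto|x-y|^2$ on $\mathcal M$ has a unique nondegenerate minimum. Locally in $x$, the Morse lemma with parameters gives $e^{-u_h(x)}=\mathbb E\,b(x,\sqrt h\,\eta)+O(e^{-c/h})$ in every $C^r$. Here $\eta\sim N(0,I_k)$, the amplitude $b$ is smooth and compactly supported in its second argument, and $b(x,0)=p(z)\det(I-\mathrm{II}_\nu)^{-1/2}$. Taylor's formula gives (6).

Put $E_h^*=\chi_3(d_{\mathcal M}^2/2+hu_h)$. The field $\nabla E_h^*+h\nabla\log p_h$ vanishes on $\mathcal T_{3\rho_0}$. It is $O(1+|x|)$ everywhere, because $h\nabla\log p_h(x)=\mathbb E[Z\mid X=x]-x$. Its $L^2(p_h)$ norm is therefore $O(e^{-c/h})$.

Second, $\mathbb Eg(X)=\mathbb E[g+\frac h2\Delta g](Z)+O(h^2)$ whenever $g$ has polynomially bounded derivatives up to order four. Hence

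$$
a_h=a^0+ha^1+O(h^2), \tag{7}
$$

where, with all integrands evaluated at $Z$,

$$
a^0(U,V)=\mathbb E[\nabla U\cdot\nabla V],\qquad a^1(U,V)=\mathbb E\big[\nabla^2U:\nabla^2V+\tfrac12\nabla\Delta U\cdot\nabla V+\tfrac12\nabla U\cdot\nabla\Delta V\big].
$$

### A.1 Proofs of Proposition 3.1 and Lemma 3.2

*Proof of Proposition 3.1.* Taylor's formula at $Z$ gives, in $L^2$,

$$
\nabla U(X)=\big(\nabla U+\tfrac h2\nabla\Delta U\big)+\sqrt h\,\nabla^2U\,\xi+\tfrac h2\nabla^3U[\xi\xi^\top-I]+O(h^{3/2}).
$$

Given $Z$, the three terms are Hermite polynomials of different degrees, so they are orthogonal. Their second moments give (1).

For the first equality in (2), apply (1) to $U=E-\chi_3d_{\mathcal M}^2/2$. Here $\nabla U=\Pi-P_E$ on $\mathcal T_{3\rho_0}$, and the complement contributes $O(e^{-c/h})$. The second equality holds because $\nabla E_h^*-\nabla(\chi_3d_{\mathcal M}^2/2)=O(h)$. ∎

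*Proof of Lemma 3.2.* We may assume that $\varepsilon$ is small. Use coordinates $x=z+\sqrt h\,y$, with $y$ normal and $\sqrt h|y|<\rho$. Up to a constant factor, the Jacobian is bounded and equals $1+O(\sqrt h|y|)$. Also

$$
\frac{E(x)-E(z)}h=\tfrac12\langle By,y\rangle+R,\qquad |R|\le\varepsilon|y|+\varepsilon|y|^2+K\sqrt h|y|^3 .
$$

For small $\rho$ and $\varepsilon$, we have $|R|\le1+b|y|^2/4$. On each fibre, the unnormalized density divided by $e^{-E(z)/h}$ is thus within $O(\varepsilon+\sqrt h)$ of $e^{-\langle By,y\rangle/2}$ in $L^1(dy)$, uniformly in $z$. The latter function has mass proportional to $(\det B)^{-1/2}$, which is bounded below. Multiplying by $q_E(z)$, integrating and normalizing proves the first claim.

For (3), apply the first claim also to $E_h^*$. By (6), $q_{E_h^*}=p(1+O(h))$, and $\pi_{E_h^*}$ is $p_h$ conditioned on $\mathcal T_\rho$. ∎

### A.2 Proof of Theorem 4.1

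Let $\gamma=\|J_{E_{\theta_0}}\|_p$, which is bounded. By (2), $\mathrm{Al}(E_{\theta_0})=\gamma+O(\sqrt h)$, and the loss can decrease by at most $\frac h2(\gamma+C\sqrt h)^2$. Therefore

$$
|\theta_t-\theta_0|^2\le t\int_0^t|\dot\theta|^2=t\big(L_h(E_{\theta_0})-L_h(E_{\theta_t})\big)\le\tfrac{ht}2(\gamma+C\sqrt h)^2. \tag{8}
$$

For gradient descent, Cauchy–Schwarz and the descent condition give the same bound with an extra factor $2$.

The trajectory thus stays in the unit ball while $ht\le c$. On that ball, $\theta\mapsto J_{E_\theta}$ is Lipschitz into $L^2(p)$. By (2),

$$
\mathrm{Al}(E_{\theta_t})\ge\|J_{E_{\theta_t}}\|_p-C\sqrt h\ge\gamma-C\sqrt{ht}\,\gamma-C\sqrt h .
$$

For $ht>c$, the claim is trivial after enlarging $C$. ∎

### A.3 Proof of Theorem 4.2

We take $U_\theta=E_\theta-E_h^*$, which changes it only by a constant near $\mathcal M$. On $\mathcal M$, (6) gives $\nabla_{\mathcal M}U_\theta/h=\nabla_{\mathcal M}\log(p/q_{E_\theta})+O(h)$. It also gives $\Delta U_\theta=\operatorname{tr}J_{E_\theta}+O(h)$ in $C^1(\mathcal M)$. This proves (4).

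The derivative of the loss in direction $v$ is $a_h(U_\theta,\partial_\theta E_\theta\cdot v)+O(e^{-c/h}|v|)$. By (7),

$$
h^{-1}\nabla_\theta L_h=\Phi_\theta^*e_\theta+O\big(\|\nabla E_\theta\|_p+\|J_{E_\theta}\|_p+h\big). \tag{9}
$$

(a) Write $\theta_t=\theta_0+hv_t$, $\Phi=\Phi_{\theta_0}$ and $e=e_{\theta_0}$. Note that $\|e\|_p\lesssim1$. While $h|v|\le1$, smoothness gives

$$
e_\theta=e+\Phi v+O(h(1+|v|)^2),\qquad \Phi_\theta=\Phi+O(h|v|),
$$

$$
\|\nabla E_\theta\|_p\lesssim h(1+|v|),\qquad \|J_{E_\theta}\|_{C^1(\mathcal M)}\le\varepsilon+Ch|v| .
$$

Substituting into (9),

$$
\dot v=-\Phi^*(e+\Phi v)+O\big(\varepsilon+h(1+|v|)^2\big).
$$

Let $\bar v$ solve this equation without the remainder, with $\bar v_0=0$. It is the gradient flow of the convex function $g(v)=\frac12\|e+\Phi v\|_p^2$. Hence $|\bar v_t|^2\le tg(0)$, and $g(\bar v_t)\le g(v)+|v|^2/(2t)$ for every $v$.

Since $e^{-t\Phi^*\Phi}$ is a contraction, $|v-\bar v|\le Ct(\varepsilon+ht)$ on $[0,t]$ as long as $|v-\bar v|\le1$. For small $c$, this condition and $h|v|\le1$ persist throughout $[0,t]$. Thus $|v_t|\lesssim\sqrt t$ and $e_{\theta_t}=e+\Phi\bar v_t+O(t(\varepsilon+ht))$. Now apply (4).

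(b) By (2), the excess loss is initially $O(h(\varepsilon^2+h))$, and it decreases. This bounds $\int_0^{1/h}|\nabla_\theta L_h|^2dt$ by the same quantity. As in (8), the flow stays in the unit ball until time $1/h$. There, (2) gives $\|\nabla E_{\theta_t}\|_p+\|J_{E_{\theta_t}}\|_p\lesssim\varepsilon+\sqrt h$. Solve (9) for $\Phi_\theta^*e_\theta$, square and integrate. ∎

### A.4 Regularity along the Manifold

**The error equation.** Define the bounded nonnegative operator $A_h$ on $\mathcal H$ by $\langle A_hU,V\rangle=a_h(U,V)$. Define $A^0,A^1$ from $a^0,a^1$ in the same way, using $\mathcal H\subset C_b^5$. Let $S_t=e^{-tA_h}$.

Set $F_h=\chi_3E^{\rm in}-E_h^*$ and $U_t=f_t+F_h$. Then $U_t=E_t-E_h^*$ on $\mathcal T_{3\rho_0}$. We may take $F_0=\chi_3(E^{\rm in}-d_{\mathcal M}^2/2)$, so that $F_h=F_0+O(h)$ in every $C^r$. The training flow is $\dot U=-A_hU-R_h$, where

$$
\langle R_h,V\rangle=\int\big(\nabla((1-\chi_3)E^{\rm in})+\nabla E_h^*+h\nabla\log p_h\big)\cdot\nabla V\,p_h .
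$$

The field in parentheses vanishes on $\mathcal T_{3\rho_0}$ and has $L^2(p_h)$ norm $O(e^{-c/h})$. Consequently,

$$
U_t=S_tF_h-\int_0^tS_uR_h\,du,\qquad h\,\mathrm{Sc}(E_t)=a_h(U_t)^{1/2}+O(e^{-c/h}). \tag{10}
$$

**Tangential flows.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and define

$$
Y_i(z+\nu)=\chi_2\,(I-\mathrm{II}_\nu)(I-\mathsf N(z))\mathbf e_i .
$$

Write $\Psi_s$ for the flow of any one of these fields. Since $Y_i\perp\nu$, the flow preserves $d_{\mathcal M}$. It is the identity outside a compact subset of $\mathcal T_{3\rho_0}$. By the formula for $D\Pi$, it commutes with $\Pi$ on $\mathcal T_{2\rho_0}$.

Call $f\in\mathcal H$ *regular* if $s\mapsto f\circ\Psi_s$ is $C^\infty$ into $\mathcal H$ for each $i$. Denote the $j$th derivative at zero by $Y_i^jf$, and set

$$
|f|_r=\max_{i,\ j\le r}|Y_i^jf|_{\mathcal H},\qquad [f]_r=\max_{i,\ j\le r}a_h(Y_i^jf)^{1/2}.
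$$

We write $|f|_*\lesssim\alpha$ if $|f|_r\le C_r\alpha$ for every $r$. We use $[f]_*$ and $\|\cdot\|_{C^*(\mathcal M)}$ in the same way.

The $Y_i$ span every tangent space, so $\sum_iY_i^{2j}$ and its transpose are elliptic on $\mathcal M$. Elliptic regularity and Sobolev embedding give the following fact.

> **(ER)** Let $w$ be a distribution on $\mathcal M$. Suppose all $Y_i^jw$, $j\ge0$, have norm at most $C_j\alpha$ in one fixed Sobolev space. Then $\|w\|_{C^*(\mathcal M)}\lesssim\alpha$. The same holds with the transposes of the $Y_i$.

**Pulled-back forms.** Put $\langle f,g\rangle_s=\langle f\circ\Psi_{-s},g\circ\Psi_{-s}\rangle$, and define $a_{h,s}$ likewise. After a change of variables, $\langle f,g\rangle_s$ is a sum of terms $\int c_{\beta\gamma}(s,x)\partial^\beta f\,\partial^\gamma g$ with $|\beta|,|\gamma|\le m$. The coefficients are smooth and constant outside a compact set. So for $|s|\le1$ this is a smooth family of uniformly equivalent inner products. Similarly,

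$$
a_{h,s}(f,g)=\int\nabla f^\top\Gamma_h(s,x)\nabla g\;p_h,\qquad \Gamma_h=D\Psi_s^{-1}D\Psi_s^{-\top}\det(D\Psi_s)\,e^{u_h-u_h\circ\Psi_s}, \tag{11}
$$

with $\Gamma_h=I$ outside $\mathcal T_{3\rho_0}$. The singular factor $e^{-d_{\mathcal M}^2/(2h)}$ has cancelled because $\Psi_s$ preserves $d_{\mathcal M}$. By (6), $\Gamma_h$ is uniformly positive definite, and $\Gamma_h=\Gamma_0+h\Gamma_1+O(h^2)$ in every $C^r$ norm in $(s,x)$.

For regular $f$, we have $\langle(A_hf)\circ\Psi_s,V\rangle_s=a_{h,s}(f\circ\Psi_s,V)$. Expanding (11) and its $s$-derivatives as in (7) shows that $A^0$ and $A^1$ are bounded in each $|\cdot|_r$, and that

$$
|(A_h-A^0-hA^1)f|_r\lesssim h^2|f|_r . \tag{12}
$$

Also, $\langle R_h\circ\Psi_s,V\rangle_s=\langle R_h,V\rangle$ is independent of $s$. Hence $R_h$ is regular and $|R_h|_*\lesssim e^{-c/h}$.

Each $\mathcal N_j$ is closed and invariant under the flows. Every $f\in\mathcal N_j$ satisfies $|\nabla f(X)|\lesssim|f|_{\mathcal H}|\sqrt h\,\xi|^j$, and $A^0$ vanishes on $\mathcal N_1$. For regular $f$, it follows that

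$$
[f]_r\lesssim h^{j/2}|f|_r\quad(f\in\mathcal N_j,\ j=1,2),\qquad |A_hf|_r\lesssim h|f|_r\quad(f\in\mathcal N_1). \tag{13}
$$

**Lemma A.1 (Propagation of regularity).** *If $F$ is regular, so is $S_tF$. Uniformly in $h$ and $t>0$,*

$$
|S_tF|_r\lesssim|F|_r,\qquad [S_tF]_r\lesssim\min\{[F]_r,\ t^{-1/2}|F|_r\},\qquad |A_hS_tF|_r\lesssim\min\{t^{-1/2}[F]_r,\ t^{-1}|F|_r\}.
$$

*Proof.* Complexify $\mathcal H$, and let $\lambda\ne0$ with $|\arg\lambda|\le3\pi/4$. Define

$$
\|f\|_\lambda^2=|f|_{\mathcal H}^2+a_h(f)/|\lambda|,\qquad \mathcal B_s=\langle\cdot,\cdot\rangle_s+\lambda^{-1}a_{h,s}.
$$

For $x,y\ge0$ and $|\phi|\le3\pi/4$, we have $|x+e^{i\phi}y|\ge(x+y)\cos(3\pi/8)$. Hence $|\mathcal B_s(f,f)|\ge c\|f\|_\lambda^2$. By (11), every $s$-derivative of $\mathcal B_s$ is a bounded form for $\|\cdot\|_\lambda$. All these constants are independent of $h$ and $\lambda$. By Lax–Milgram, $\mathcal B_s$ is invertible, and its inverse is smooth in $s$ with uniformly bounded derivatives.

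The function $W=\lambda(\lambda+A_h)^{-1}F$ satisfies

$$
\mathcal B_s(W\circ\Psi_s,\cdot)=\langle F\circ\Psi_s,\cdot\rangle_s,\qquad \mathcal B_s((W-F)\circ\Psi_s,\cdot)=-\lambda^{-1}a_{h,s}(F\circ\Psi_s,\cdot).
$$

So $W$ is regular. At $s=0$, the derivatives of the two right-hand sides up to order $r$ have dual norms $O(|F|_r)$ and $O(|\lambda|^{-1/2}[F]_r)$. For $j\le r$, therefore,

$$
\|Y_i^jW\|_\lambda\lesssim|F|_r,\qquad \|Y_i^j(W-F)\|_\lambda\lesssim|\lambda|^{-1/2}[F]_r .
$$

Since $A_hW=\lambda(F-W)$, these bounds give

$$
|W|_r\lesssim|F|_r,\qquad [W]_r\lesssim\min\{[F]_r,\ |\lambda|^{1/2}|F|_r\},\qquad |A_hW|_r\lesssim|\lambda|^{1/2}[F]_r .
$$

Now use $S_tF=\frac1{2\pi i}\int e^{\lambda t}W\,\frac{d\lambda}\lambda$. The contour consists of the rays $\arg\lambda=\pm3\pi/4$, $|\lambda|\ge1/t$, joined by the arc of radius $1/t$ through the positive axis. On it, $\int|e^{\lambda t}||\lambda|^{\beta-1}|d\lambda|=C_\beta t^{-\beta}$.

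The uniform bounds justify differentiating in $s$ under the integral. They give every claim except the $t^{-1}$ bound, which follows from the others and $S_t=S_{t/2}S_{t/2}$. ∎

For $t\le\exp(h^{-1/2})$, the integral term in (10) has $|\cdot|_*\lesssim te^{-c/h}\lesssim\min\{t^{-1},e^{-c/(2h)}\}$. Lemma A.1 therefore yields

$$
|U_t|_*\lesssim1,\qquad [U_t]_*\lesssim t^{-1/2},\qquad |A_hU_t|_*\lesssim t^{-1}. \tag{14}
$$

**Lemma A.2 (What the loss controls).** *If $|U|_*\lesssim\kappa$ and $[U]_*\lesssim\eta$, then*

$$
\|\nabla U\|_{C^*(\mathcal M)}\lesssim\eta+h\kappa,\qquad \|\nabla^2U\|_{C^*(\mathcal M)}\lesssim\eta/\sqrt h+h\kappa .
$$

*Proof.* Applying (1) to $Y_i^jU/\kappa$ gives the two stated bounds for $\|\nabla Y_i^jU\|_p$ and $\|\nabla^2Y_i^jU\|_p$. By the chain rule, $(\nabla U)\circ\Psi_s$ is linear in $\nabla(U\circ\Psi_s)$, with coefficients smooth in $(s,z)$. Likewise $(\nabla^2U)\circ\Psi_s$ is linear in the first two derivatives of $U\circ\Psi_s$. Differentiating in $s$ bounds $Y_i^j(\nabla U|_{\mathcal M})$ and $Y_i^j(\nabla^2U|_{\mathcal M})$ in $L^2$. Apply (ER). ∎

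**Lemma A.3 (What the gradient adds).** *Let $\varepsilon\ge h$. Suppose $|U|_*\lesssim1$, $[U]_*\lesssim\varepsilon\sqrt h$ and $|A_hU|_*\lesssim\varepsilon h$. Then*

$$
\|\nabla^2U\|_{C^*(\mathcal M)}\lesssim\varepsilon,\qquad \|\nabla U\|_{C^*(\mathcal M)}\lesssim(1+\varepsilon)h,\qquad \|\nabla_{\mathcal M}U\|_{C^*(\mathcal M)}\lesssim\varepsilon h. \tag{15}
$$

*Consequently, $E=E_h^*+U$ satisfies $\sup_{\mathcal M}|\log(q_E/p)|\lesssim\varepsilon$ and $\mathrm{TV}(\pi_E,p_h)\lesssim\varepsilon+\sqrt h$.*

*Proof.* By Lemma A.2, both $\nabla U$ and $\nabla^2U$ are $O(\varepsilon)$ in $C^*(\mathcal M)$.

*Test functions.* Fix $\psi\in C_c^\infty(\mathcal T_{2\rho_0})$ and put $V_\varphi=\psi\cdot(\varphi\circ\Pi)$. We claim that if $|G|_*\lesssim\alpha$, then the distribution $\Lambda(\varphi)=\langle G,V_\varphi\rangle$ is a function of size $O(\alpha)$ in $C^*(\mathcal M)$. Indeed, $\Psi_s$ commutes with $\Pi$, so

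$$
\Lambda(\varphi\circ\Psi_{-s})=\big\langle G\circ\Psi_s,\ (\psi\circ\Psi_s)\cdot(\varphi\circ\Pi)\big\rangle_s .
$$

Differentiating $j$ times gives $|\Lambda(Y_i^j\varphi)|\le C_j\alpha\|\varphi\|_{H^m(\mathcal M)}$. The claim follows from (ER).

*The full gradient.* Take $G=A^0U$, which satisfies $|G|_*\lesssim(1+\varepsilon)h$ by (12). For $\psi=\chi_1$, we have $\nabla V_\varphi=\nabla_{\mathcal M}\varphi$ on $\mathcal M$, so $\Lambda=-\operatorname{div}_{\mathcal M}(p\nabla_{\mathcal M}U)$. For $\psi=\chi_1\langle\nu,\mathbf e_i\rangle$, we get $\Lambda=p\langle\mathsf N\nabla U,\mathbf e_i\rangle$. The claim and elliptic regularity for $\operatorname{div}_{\mathcal M}(p\nabla_{\mathcal M}\,\cdot)$ give the second bound in (15).

*The tangential gradient.* Take $\psi=\chi_1$ and $G=(A^0+hA^1)U$. By (12), $|G|_*\lesssim\varepsilon h$. Now

$$
\Lambda(\varphi)=\mathbb E[\nabla_{\mathcal M}U\cdot\nabla_{\mathcal M}\varphi]+h\,a^1(U,V_\varphi).
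$$

Third derivatives of $U$ need not be small. They enter $a^1$ only through $\nabla\Delta U\cdot\nabla V_\varphi$. Since $\nabla V_\varphi$ is tangent to $\mathcal M$, this term equals $\nabla_{\mathcal M}(\operatorname{tr}\nabla^2U)\cdot\nabla_{\mathcal M}\varphi$, so it depends only on $\nabla^2U|_{\mathcal M}$.

On $\mathcal M$, every derivative of $V_\varphi$ is a smooth linear differential operator applied to $\varphi$. After integration by parts, $\varphi\mapsto a^1(U,V_\varphi)$ is therefore a function of size $O(\varepsilon)$ in $C^*(\mathcal M)$. Hence $\operatorname{div}_{\mathcal M}(p\nabla_{\mathcal M}U)=O(\varepsilon h)$ in $C^*(\mathcal M)$, which gives the third bound.

*The densities.* Since $\mathcal M$ is connected, $U/h$ has oscillation $O(\varepsilon)$ on it. By (6), so does $\log(q_E/p)$. Both densities are normalized, so $\sup|\log(q_E/p)|\lesssim\varepsilon$. For $\varepsilon\le1$, the total variation bound follows from (15) and (3). For $\varepsilon>1$ it is trivial. ∎

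### A.5 Proof of Theorem 4.3

**Upper bounds.** By (14), Lemma A.3 applies with $\varepsilon=(ht)^{-1/2}+h$. The bounds on $\mathrm{Sc}$ and $\mathrm{Al}$ follow from (14), (10) and (2). This proves (a) and the sufficiency statements in (b).

**Lower bound on the loss.** Assume $(\mathrm G_j)$, and let $g(t)=a_h(S_tF_h)$. By the spectral theorem, $g$ is decreasing and log-convex. Moreover $\int_0^\infty g\le|F_h|_{\mathcal H}^2/2$, so $g(t)\lesssim1/t$.

Put $\Omega=Q_jF_0-Q_{j+1}F_0\ne0$. Then $\Omega\in\mathcal N_j$, $\Omega\perp\mathcal N_{j+1}$ and $\langle F_0,\Omega\rangle=|\Omega|^2$. Since $a_h(\Omega)\lesssim h^j$,

$$
|\langle S_tF_h-F_h,\Omega\rangle|\le\int_0^tg(u)^{1/2}a_h(\Omega)^{1/2}du\lesssim\sqrt{h^jt}.
$$

So there is $\tau_0>0$ such that, for small $h$,

$$
\langle S_tF_h,\Omega\rangle\ge|\Omega|^2/2\qquad\text{for all }t\le t_0:=\tau_0h^{-j}. \tag{16}
$$

Suppose $g(t_0)/h^j\to0$ along a sequence $h\to0$. By (1), the derivatives of $S_{t_0}F_h$ of orders $1,\dots,j+1$ tend to zero in $L^2(p)$. Every weak limit in $\mathcal H$ then lies in $\mathcal N_{j+1}$, which contradicts (16).

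Thus $g(t_0)\ge ch^j$, while $g(t_0/2)\le Ch^j$. Using monotonicity for $t\le t_0$ and log-convexity for $t\ge t_0$, we obtain

$$
g(t)\ge c\,h^je^{-Ch^jt}\qquad\text{for all }t\ge0. \tag{17}
$$

Together with (10) and (2), the case $j=1$ proves (c) and the necessity statement for $\mathrm{Al}$. The case $j=2$ proves the necessity statement for $\mathrm{Sc}$.

**Lower bound on sampling.** Assume $(\mathrm G_1)$. Suppose $\mathrm{TV}(\pi_{E_t},p_h)\to0$ along a sequence with $ht\to\tau\in[0,\infty)$, and write $U=U_t$. On $\mathcal T_\rho$, the ratio $\pi_{E_t}/p_h$ is proportional to $e^{-U/h}$, and it tends to one in $p_h$-probability. Hence $(U(X)-U(X'))/h\to0$ in probability for any coupling of $X,X'\sim p_h$.

First take $X'=Z-\sqrt h\,\xi$. Taylor's formula gives $h^{-1/2}\nabla U(Z)\cdot\xi\to0$, so $h^{-1/2}\nabla U(Z)\to0$ in probability.

Next take $X'=Z+\sqrt h\,\xi'$ with $\xi'$ an independent copy of $\xi$. This gives $\langle\nabla^2U(Z)(\xi+\xi'),\xi-\xi'\rangle\to0$. The vectors $\xi\pm\xi'$ are independent Gaussians, so $\nabla^2U(Z)\to0$ in probability. By bounded convergence, $\nabla U$ and $\nabla^2U$ tend to zero in $L^2(p)$.

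If $\tau=0$, then weak limits of $U$ lie in $\mathcal N_2$, which contradicts (16) with $j=1$. If $\tau>0$, then (15) gives $\|\nabla U\|_p=O(h)$. Now (1) gives $a_h(U)=o(h)$, which contradicts (17). ∎

### A.6 Proof of Theorem 4.4

**The slow flow.** Since $Q_1A^0=0$, we have $\|Q_1A_h\|\lesssim h$. The curves $\sigma\mapsto Q_1U_{\sigma/h}$ are thus bounded and uniformly Lipschitz. Along a subsequence they converge weakly, locally uniformly in $\sigma$, to a curve $\bar U_\sigma$.

For $\sigma>0$, (14) and (1) show that weak limits of $U_{\sigma/h}$ lie in $\mathcal N_1$. Hence $U_{\sigma/h}\rightharpoonup\bar U_\sigma$. For $V\in\mathcal N_1$, (7) gives

$$
\langle U_{\sigma/h},V\rangle=\langle F_h,V\rangle-\int_0^\sigma a^1(U_{u/h},V)\,du+O(h\sigma).
$$

On $\mathcal N_1\times\mathcal N_1$, the form $a^1(U,V)$ equals $\mathbb E[\nabla^2U:\nabla^2V]$. By dominated convergence, $\bar U$ solves the stated linear gradient flow. Its generator is bounded, so the solution is unique and the whole family converges.

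The same argument gives $U_t\rightharpoonup\bar U_\tau$ when $ht\to\tau$. Compact Sobolev embedding then gives $J_{E_t}\to J_\tau$ uniformly. By (15), $J_\tau$ is smooth and $\sup|J_\tau|\lesssim\tau^{-1/2}$.

**The density.** The functions $G=A_hU_t/h$ are bounded in $\mathcal H$. By the spectral theorem, $a_h(G)\lesssim h^{-2}t^{-3}+e^{-c/h}\to0$. So their weak limits lie in $\mathcal N_1$.

Minimality gives $\varphi^\sharp\perp\mathcal N_1$, and hence $\langle G,\varphi^\sharp\rangle\to0$. By (7),

$$
\mathbb E[\nabla_{\mathcal M}(U_t/h)\cdot\nabla_{\mathcal M}\varphi]\to-a^1(\bar U_\tau,\varphi^\sharp)=-\mathbb E\big[J_\tau:\nabla^2\varphi^\sharp+\tfrac12\nabla_{\mathcal M}\operatorname{tr}J_\tau\cdot\nabla_{\mathcal M}\varphi\big].
$$

By (15), $U_t/h$ is bounded in every $C^r(\mathcal M)$ modulo constants. Every limit point therefore has the form $w_\tau-\frac12\operatorname{tr}J_\tau$, where $w_\tau$ is a smooth solution of (5). Testing with the difference of two solutions gives uniqueness up to a constant.

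So $q_{E_t}$ converges uniformly to the density proportional to $p\exp(-w_\tau+\frac12\operatorname{tr}J_\tau)$. Also $|\nabla E_t|=O(h)$ on $\mathcal M$ by (15). Lemma 3.2 with $B=I+J_\tau$ completes the proof. ∎

### A.7 Proof of Theorem 4.5

**Rapid decay of the fast component.** For regular $G$, define

$$
G^\flat(z+\nu)=\chi_1\big(G(z)-\mathbb EG(Z)+\langle\nabla G(z),\nu\rangle\big).
$$

Then $G-G^\flat\in\mathcal N_1$. Moreover, $\|\nabla G\|_{C^*(\mathcal M)}\lesssim\alpha$ implies $|G^\flat|_*\lesssim\alpha$. We claim that for $t\ge1$ and $|G_0|_*\lesssim1$,

$$
|A_hS_tG_0|_*\lesssim t^{-\ell}+h,\qquad [S_tG_0]_*\lesssim t^{-\ell}+\sqrt h, \tag{18}
$$

with constants depending on $\ell$.

To see this, put $u=t/(2\ell)$ and $G_{i+1}=(S_uG_i)^\flat$. Lemmas A.1 and A.2 give $|G_i|_*\lesssim(u^{-1/2}+h)^i$ by induction. The differences $K_i=S_uG_i-G_{i+1}$ lie in $\mathcal N_1$ and satisfy $|K_i|_*\lesssim1$. Telescoping gives

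$$
S_tG_0=G_{2\ell}+\sum_{i=0}^{2\ell-1}S_{(2\ell-1-i)u}K_i .
$$

The first term has size $O(t^{-\ell}+h)$. For the others, use (13), Lemma A.1 and the fact that $A_h$ commutes with the semigroup. This proves (18).

**The state after Stage 1.** Let $\varepsilon_1=(h_1t_1)^{-1/2}+h_1$. The bounds (14) and (15) apply to Stage 1, with $(\tilde p,h_1)$ in place of $(p,h)$. The norms $|\cdot|_r$ depend on neither the density nor the noise level. By (6), the target energies of the two stages differ by $O(h_1)$ in every $C^r$. The initial error $F$ of Stage 2 therefore satisfies

$$
|F|_*\lesssim1,\qquad \|\nabla F\|_{C^*(\mathcal M)}\lesssim h_1,\qquad \|\nabla^2F\|_{C^*(\mathcal M)}\lesssim\varepsilon_1 .
$$

Write $F=F^\flat+F'+F''$, where $F'(z+\nu)=\frac12\chi_1\nabla^2F(z)[\nu,\nu]$. The three parts have the following properties.

- The first satisfies $|F^\flat|_*\lesssim h_1$.
- The second lies in $\mathcal N_1$, with $|F'|_*\lesssim\varepsilon_1$.
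- The third equals a constant plus $O(d_{\mathcal M}^3)$ near $\mathcal M$. Hence $F''\in\mathcal N_2$, with $|F''|_*\lesssim1$.

**Stage 2.** Apply (18) to $F^\flat/h_1$. Apply (13) and Lemma A.1 to $F'$ and $F''$. This gives $|S_{t_2}F|_*\lesssim1$ and

$$
|A_hS_{t_2}F|_*\lesssim h_1(t_2^{-\ell}+h)+\varepsilon_1h+ht_2^{-1/2},\qquad [S_{t_2}F]_*\lesssim h_1(t_2^{-\ell}+\sqrt h)+\varepsilon_1\sqrt h+h .
$$

The contribution of $R_h$ is exponentially small. Lemma A.3 with $\varepsilon=\varepsilon_1+\sqrt h+t_2^{-1/2}+(h_1/h)t_2^{-\ell}$ proves the theorem. ∎

### A.8 Proof of Proposition 4.6

The infinite-width weights satisfy

$$
\dot\alpha_t(\omega)=-\mathbb E\big[(\nabla E_t(X)-\sqrt h\,\xi)\cdot\nabla\sigma_\omega(X)\big],
$$

with the noise level and density of the current stage. Since $f_t$ is bounded in $\mathcal H$, we have $|\alpha_t(\omega)|\lesssim t|w|$.

Let $\bar f_t=N^{-1}\sum_j\alpha_t(\omega_j)\sigma_{\omega_j}$. Because $m\ge d+5$, the moment $\mathbb E|w|^{d+4}$ is finite. Each derivative of $\bar f_t-f_t$ of order at most $\lfloor d/2\rfloor+1$ therefore has mean zero and variance $O(t^2/N)$, uniformly in $x$. Sobolev embedding on a ball containing the tube gives $\mathbb E\sup_{\mathcal T_\rho}|\bar f_t-f_t|\lesssim t/\sqrt N$.

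Insert the weights $\alpha_t(\omega_j)$ into the finite training equation, and write $\hat{\mathbb E}$ for the sample average. The defect in coordinate $j$ is

$$
\hat{\mathbb E}\big[\nabla(\bar f_t-f_t)\cdot\nabla\sigma_{\omega_j}\big]+(\hat{\mathbb E}-\mathbb E)\big[(\nabla E_t-\sqrt h\,\xi)\cdot\nabla\sigma_{\omega_j}\big].
$$

By Cauchy–Schwarz and the independence of samples and neurons, its root mean square over $j$ has expectation $O(t/\sqrt N+1/\sqrt n)$.

In each stage, the finite dynamics is the gradient flow of a convex function in the root-mean-square norm. Its distance from the inserted weights is thus at most the time integral of the defect. Since $|\sigma_\omega|\le c_m$,

$$
\mathbb E\sup_{\mathcal T_\rho}|\hat E_t-E_t|\lesssim t^2/\sqrt N+t/\sqrt n .
$$

Finally, $\mathrm{TV}(\pi_{\hat E},\pi_E)\lesssim h^{-1}\sup_{\mathcal T_\rho}|\hat E-E|$. ∎
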